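# Learning Sums and Unions of Affine Subspaces with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that uses membership queries to learn, under an arbitrary distribution, every Boolean function on $\mathbb F_2^n$ that is a signed sum of $s$ indicators of affine subspaces. Its running time is $\mathrm{poly}(n,1/\epsilon)\cdot 2^{(\log s)^{O(1)}}$. The subspaces may have any dimension and need not be aligned with the coordinates. It follows that disjoint DNFs of parities are learnable in quasi-polynomial time under every distribution. Boolean functions of spectral norm $M$ are learnable in time $\mathrm{poly}(n,1/\epsilon)\cdot 2^{M^{O(1)}}$, again under every distribution.

For a union of $k$ affine subspaces, that is, a $k$-term DNF of parities, we give an exact learning algorithm with expected time $\mathrm{poly}(n)\cdot k^{O(k)}$. This is polynomial for $k=O(\log n/\log\log n)$. Assuming that learning parity with noise is hard, no polynomial-time algorithm handles $k=\omega(\log n)$.

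## 1 Introduction

Blum and Rudich [7] showed that membership queries remove $k$ from the exponent of $n$ in learning $k$-term DNF. Their original bound was $n\cdot k^{O(k)}$, and the published version has $2^{O(k)}$ in place of $k^{O(k)}$. Later work gave polynomial-time query algorithms for decision trees [9] and signed sums of terms [6]. Alman, Nadimpalli, Patel and Servedio [2] reached $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt k)}$ for $k$-term DNF. All these algorithms rely on knowing the coordinates: they flip single bits of an example, or join a prefix of one example to a suffix of another. These operations lose their meaning if the literals are unknown parities, so that a term is an arbitrary affine subspace.

Under the uniform distribution, Fourier methods handle such terms. Kushilevitz and Mansour [18] learn all functions of small spectral norm, and Jackson's algorithm [16] covers DNFs of parities. In that setting a term of large codimension can be ignored. An arbitrary distribution may be concentrated on such terms, and much less is known. A union of $k$ subspaces is the common zero set of polynomials of degree $k$, which gives time $n^{O(k)}$. Similar linear algebra and the rank bound of [10] give $n^{O(\log s)}$ for parity decision trees with $s$ leaves. Klivans and Shpilka [17] learn sums of products of linear forms in time exponential in the number of factors, which here is the codimension. Queries are also unlikely to find correlated parities for all functions under all distributions, since they do not help in distribution-free agnostic learning [11].

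Our main result, Theorem 5, is that queries do find a correlated parity under every distribution when the target is a signed sum of $s$ subspace indicators. This gives a learning algorithm with time $\mathrm{poly}(n,1/\epsilon)\cdot 2^{(\log s)^{O(1)}}$. We know of no earlier quasi-polynomial algorithm for this class, even for disjoint unions. By the structure theorem of Green and Sanders [15, 20], the result applies to every Boolean function of small spectral norm. It also applies to arbitrary Boolean functions of $k$ subspaces. For unions, a separate and simpler algorithm achieves exact learning with the $k^{O(k)}$ dependence of [7] (Theorem 4).

Blum and Rudich asked what membership queries can do for polylogarithmically many terms, the range between their algorithm and the negative result of Angluin and Kharitonov [3]. For DNFs of parities we answer this up to a factor of $\log\log n$. Polynomial time suffices for $O(\log n/\log\log n)$ terms, and it fails for $\omega(\log n)$ terms if learning parity with noise is hard (Theorem 13). Thus the theorem of [7] survives the loss of coordinates, while that of [2] does not.

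The $\log\log n$ gap remains open. So does an exact-learning version of Theorem 5, which we prove in the PAC model. The power of $\log s$ in that theorem is large, and we have not tried to reduce it.

### 1.1 Definitions

Examples are vectors in $G=\mathbb F_2^n$. A *term* is a nonempty affine subspace $V=a+U$, and the linear subspace $U$ is its *direction*. We write $\mathrm{aff}(X)$ for the affine span of $X$ and identify a Boolean function with its set of positive examples. A *$k$-term DNF of parities* is a union of at most $k$ terms. An *$s$-term sum* is a function
$$\sum_{j=1}^s\alpha_j1_{V_j},\qquad \alpha_j\in[-1,1],$$
where the $V_j$ are terms and the addition is over the reals. Terms may be repeated, which allows larger coefficients.

Let $\chi_\xi(x)=(-1)^{\xi\cdot x}$ and write $f=\sum_\xi\hat f(\xi)\chi_\xi$. The *spectral norm* of $f$ is $\sum_\xi|\hat f(\xi)|$. Logarithms are to base 2.

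A *membership query* returns the value of the target $F$ at a chosen point. An *equivalence query* submits a hypothesis and returns an arbitrary point where it is wrong, if there is one. An *exact* learner uses both kinds and must end with a hypothesis equal to $F$. A *PAC* learner uses membership queries and labeled examples from an unknown distribution. With probability $1-\delta$ it must output an efficiently evaluable hypothesis with error at most $\epsilon$ under that distribution. The learner is told $k$ or $s$.

### 1.2 High-Level Structure of the Algorithms

Both algorithms replace the flip of a bit by the addition of $x+x'$, where $x$ and $x'$ are examples. If these lie in the same term, their sum lies in its direction.

The algorithm for unions grows subspaces of positive examples greedily. A subspace may absorb points from several terms and then be unable to take a point that it needs. We then start a new subspace that contains this point from the outset. A matroid argument shows that this can happen only $k$ times in succession.

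In a signed sum, terms can cancel, so a positive answer says little about any one term. We therefore search among the parities instead. We keep an affine set $E$ of parities whose contribution to the target, measured under the example distribution, is noticeable. A *sweep*, modeled on Random-sweep of [7], adds linear constraints to $E$ whenever they barely change that contribution. It may add $n$ constraints, but it needs no guessing.

After a sweep, either a random member of $E$ has a fair chance of being correlated with the target, or polylogarithmically many random constraints have a fair chance of concentrating the contribution on fewer terms. The second case can occur only polylogarithmically often. Boosting the resulting parities, as in [16], finishes the job.

## 2 Preliminaries

In this section and the next, $F=V_1\cup\dots\cup V_k$ and $V_j$ has direction $U_j$. For $I\subseteq[k]$ put $U_I=\bigcap_{j\in I}U_j$, with $U_\emptyset=G$. We begin with the affine form of an observation in [7].

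**Fact 1** *If an affine subspace $W$ is not contained in $F$, then at least a $2^{-k}$ fraction of $W$ is negative.*

**Proof:** Let $z\in W$ be negative. For each $j$ choose an affine function that is 0 on $V_j$ and 1 at $z$. The points of $W$ where all $k$ functions equal 1 are negative. They form a nonempty affine subspace of codimension at most $k$ in $W$. ■

The next lemma is a relative of Tarsi's lemma on minimally unsatisfiable formulas [1]; see also [21] on irredundant covers. We use Rado's theorem [19]: if subspaces $H_j$ satisfy $\dim\sum_{j\in T}H_j\ge|T|$ for every set $T$ of indices, then there are linearly independent vectors $h_j\in H_j$.

**Lemma 2** *Let $W\subseteq F$ be an affine subspace with direction $L$, and let $C\subseteq[k]$ index a minimal set of terms covering $W$. Then for every $I\subsetneq C$,*
$$\dim(L\cap U_I)-\dim(L\cap U_C)<|C\setminus I|.$$

**Proof:** We must show that $C$ is the only maximizer of $|I|+\dim(L\cap U_I)$ over $I\subseteq C$. Suppose that $I\ne C$ is a maximizer, and put $N=L\cap U_I$. For $j\in C\setminus I$, let $H_j$ be the space of linear functionals on $N$ that vanish on $N\cap U_j$. For $T\subseteq C\setminus I$, maximality gives
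$$\dim\sum_{j\in T}H_j=\dim N-\dim(N\cap U_T)\ge|T|.$$
So there are independent functionals $h_j\in H_j$.

Since $C$ is minimal, some $z\in W$ lies in no term indexed by $I$. For $j\in C\setminus I$, the set $\{y\in N:z+y\in V_j\}$ is empty or a coset of $N\cap U_j$, so $h_j$ is constant on it. By independence, some $y\in N$ avoids all these sets. Also $z+y\notin V_j$ for $j\in I$, because $y\in U_j$. Thus $C$ fails to cover $z+y\in W$, a contradiction. ■

Say that an affine subspace $W\subseteq F$ *refuses* $x$ if $\mathrm{aff}(W\cup\{x\})\not\subseteq F$.

**Theorem 3** *Suppose that for each $i=1,\dots,r$, the point $x_i$ is refused by some affine subspace of $F$ containing $x_0,\dots,x_{i-1}$. Then $r\le k$.*

**Proof:** For a linear subspace $K$ define
$$\phi(K)=\min_{I\subseteq[k]}\big(k-|I|+\dim K-\dim(K\cap U_I)\big).$$
This is an integer between 0 and $k$. Each expression in the minimum is nondecreasing in $K$. Let $K_i$ be the span of $x_1+x_0,\dots,x_i+x_0$. It suffices to show that $\phi(K_i)>\phi(K_{i-1})$.

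Put $K=K_{i-1}$. Let $W$ be the subspace that refuses $x_i$, and take $L\supseteq K$ and $C$ as in Lemma 2. If $I\not\supseteq C$, then
$$\dim(K\cap U_I)-\dim(K\cap U_{I\cup C})\le\dim(L\cap U_{I\cap C})-\dim(L\cap U_C)<|C\setminus I|,$$
where the first inequality uses $K\cap U_I\subseteq L\cap U_{I\cap C}$. So $I\cup C$ gives a smaller value than $I$. Hence every minimizer for $K$ contains $C$.

The vector $d=x_i+x_0$ is not in $L+U_C$. Otherwise the terms of $C$ would also cover $W+d$, and $W$ would not refuse $x_i$. Therefore $d\notin K+U_I$ for every minimizer $I$, and adding $d$ to $K$ raises the value of each minimizer by one. ■

## 3 Unions of k Subspaces

The algorithm keeps a list of entries $(S,W)$, where $S$ is a sequence of examples and $W\subseteq F$ is an affine subspace containing $S$. It tests containment in $F$ by querying random points, using Fact 1. Let $P=16k(k+1)$.

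**Algorithm Learn-union:** *Start with an empty list and repeat the following.*

1. *Make an equivalence query with the union of all the $W$. Halt if it is correct. Otherwise let $x$ be the counterexample, and mark it with probability $1/n$.*
2. *For each entry $(S,W)$ already on the list:*
   - *If $W$ does not refuse $x$, replace $W$ by $\mathrm{aff}(W\cup\{x\})$.*
   - *Otherwise, if $x$ is marked, $|S|\le k$ and $\mathrm{aff}(S,x)\subseteq F$, add the entry $((S,x),\mathrm{aff}(S,x))$.*
3. *If $x$ is marked, add the entry $((x),\{x\})$.*

*Start afresh on a negative counterexample, or once there have been more than $P$ marks or more than $Pn$ counterexamples.*

**Theorem 4** *Learn-union exactly learns $k$-term DNFs of parities in expected time $\mathrm{poly}(n)\cdot k^{O(k)}$. It makes an expected $O(k^2n)$ equivalence queries, and its hypotheses are DNFs of parities.*

**Proof:** First consider a run with correct tests and no restarts. All its counterexamples are positive.

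Fix a term $V_i$. The first marked counterexample in $V_i$ creates an entry in Step 3, which we call the *leader*. Whenever the leader refuses a marked counterexample from $V_i$, the entry it creates in Step 2 becomes the leader. That entry is indeed created: its sequence lies in $V_i$, and by Theorem 3 an entry with $|S|=k+1$ refuses nothing. So there are at most $k+1$ leaders.

A counterexample in $V_i$ that the leader accepts increases the leader's dimension. There are at most $(k+1)n$ of these. Every other counterexample in $V_i$ produces a new leader with probability $1/n$, so their expected number is at most $(k+1)n$. Summing over $i$, we expect at most $Pn/8$ counterexamples and at most $P/8$ marks. By Markov's inequality, the run finishes within both limits with probability at least $3/4$.

Within these limits there are at most $(P+1)^{k+1}$ entries, and so at most $n\cdot k^{O(k)}$ tests. With $O(2^k(k\log(2k)+\log n))$ queries per test, all tests are correct with probability at least $3/4$. Each fresh start therefore succeeds with probability at least $1/2$. ■

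## 4 Sums of s Subspaces

We now turn to the main result.

**Theorem 5** *Boolean functions that are $s$-term sums are PAC learnable with membership queries, under every distribution, in time*
$$\mathrm{poly}(n,1/\epsilon,\log(1/\delta))\cdot2^{O(\log^{28}s)}.$$
*The hypothesis is a majority of parities and negated parities.*

**Corollary 6** *The following classes are PAC learnable with membership queries, under every distribution, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ times the stated factor.*

- *(a) Disjoint unions of $s$ terms, including parity decision trees with $s$ leaves: $2^{(\log s)^{O(1)}}$.*
- *(b) Arbitrary Boolean functions of $k$ terms, including the functions computed by $\Sigma\Pi\Sigma$ circuits over $\mathbb F_2$ with top fan-in $k$: $2^{k^{O(1)}}$.*
- *(c) Boolean functions of spectral norm at most $M$: $2^{M^{O(1)}}$.*

**Proof:** Part (a) is immediate. For (b), expand the outer function as a multilinear real polynomial. It has at most $2^k$ monomials, with coefficients of magnitude at most $2^k$, and each monomial is zero or the indicator of a term. So the target is a $4^k$-term sum. For (c), Sanders [20, Theorem 1.1] shows that an integer-valued function of spectral norm at most $M$ is a $\pm1$ combination of at most $\exp(M^{3+o(1)})$ subspace indicators. ■

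### 4.1 Measuring a set of parities

Let $f=1-2F$. After increasing $s$ by a constant factor, we may write $f=\sum_{j=1}^s\alpha_j1_{a_j+U_j}$, where $s=2^\ell$ and the integer $\ell$ exceeds a suitable absolute constant. Let $\mu_j$ be the uniform distribution on $U_j^\perp$. Since $1_{a_j+U_j}(x)=\mathbf E_{\xi\sim\mu_j}\chi_\xi(a_j+x)$, we have
$$|\hat f(\xi)|\le\sum_j\mu_j(\xi).\tag{1}$$

Fix a distribution $D$ that we can sample. Our goal is to find $\xi$ for which
$$\mathrm{cor}(\xi)=\mathbf E_{x\sim D}[f(x)\chi_\xi(x)]$$
is noticeably different from zero. For $Y\subseteq G$ define
$$\Psi(Y)=\sum_{\xi\in Y}\hat f(\xi)\,\mathrm{cor}(\xi).$$
Then $\Psi$ is additive, $\Psi(G)=\mathbf E_Df^2=1$, and $|\Psi(Y)|\le\sum_j\mu_j(Y)$.

A *cell* is a set $E=\xi_0+K^\perp$, where $K=K(E)$ is a linear subspace. Since $1_E(\xi)=\mathbf E_{y\in K}\chi_{\xi_0}(y)\chi_\xi(y)$,
$$\Psi(E)=\mathbf E_{x\sim D,\;y\in K}\,[f(x)f(x+y)\chi_{\xi_0}(y)].\tag{2}$$
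So $\Psi(E)$ can be estimated with membership queries, in the manner of [14, 18], whatever the dimension of $K$.

The *outcome* of $\xi$ on a list of vectors $d_1,\dots,d_u$ is $(\xi\cdot d_1,\dots,\xi\cdot d_u)$. *Splitting* $E$ by the list means partitioning it into cells according to outcome. A single $d\notin K(E)$ splits $E$ into two *halves*.

We use the following parameters:
$$m=20\ell^3,\quad B=s^{2m},\quad A=10\log B,\quad J=2A\ell,\quad t=8\ell J,\quad c=2tm,\quad R=A\ell+1,$$
$$\tau=(2^{c+2}B)^{-R},\quad\kappa=\Big(\frac{\tau}{8sB}\Big)^2,\quad\beta=\frac{\kappa^2}{12\cdot2^{400t^3}},\quad\nu=\frac{\kappa^2}8,\quad q=\frac{\kappa\beta\nu^{tm}}{4B}.$$
None depends on $n$. We have $R=O(\ell^5)$, $c=O(\ell^9)$, $\log(1/\tau)=O(\ell^{14})$ and $\log(1/q)=O(\ell^{23})$. Also $(7/8)^{A-1}\le1/(8B)$.

The analyses in [2, 7] measure progress by the number of terms that an example satisfies. Here a term can survive in part, so we use
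$$Z(Y)=\Big(\sum_j\mu_j(Y)^{1/A}\Big)^A,\qquad Q(E)=\frac{|\Psi(E)|}{Z(E)}.$$
The algorithm never computes these. The function $Z$ is monotone, and $Z(Y)\ge\sum_j\mu_j(Y)$. Hence $Q\le1$, while $Q(G)=s^{-A}$. The reverse Minkowski inequality for the exponent $1/A$ gives
$$Z(Y\cup Y')\ge Z(Y)+Z(Y')\quad\text{for disjoint }Y,Y'.\tag{3}$$

Relative to a cell $E$ with $Z(E)>0$, give term $j$ the *weight* $\pi_j=(\mu_j(E)/Z(E))^{1/A}$. The weights sum to 1, and we ignore terms of weight zero. Term $j$ *meets* $Y$ if $\mu_j(Y)>0$.

**Lemma 7**

- *(a) If $Y\subseteq E$ and terms of total weight at least $1/4$ have $\mu_j(Y\mid E)\le2^{-A}$, then $Z(Y)\le Z(E)/(8B)$.*
- *(b) If $Y_1,Y_2,\ldots\subseteq E$ are disjoint and each is met by terms of total weight at most $7/8$, then $\sum_iZ(Y_i)\le Z(E)/(8B)$.*

**Proof:** We have $Z(Y)/Z(E)=\big(\sum_j\pi_j\,\mu_j(Y\mid E)^{1/A}\big)^A$. In (a) the inner sum is at most $7/8$. In (b), Hölder's inequality gives
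$$Z(Y_i)/Z(E)\le(7/8)^{A-1}\sum_j\pi_j\,\mu_j(Y_i\mid E),$$
and we sum over $i$. ■

### 4.2 Finding a correlated parity

In the following procedure, $\tilde\Psi$ is an estimate of $\Psi$ obtained from (2), with additive error $\tau/(4B)$. We take $O((B/\tau)^2\log(n/\beta))$ samples per estimate, enough that all estimates in one call are this accurate with probability at least $3/4$.

**Procedure Sweep($E$):**

1. *Let $v=|\tilde\Psi(E)|$. This number stays fixed during the call.*
2. *Draw $x,x'\sim D$ and let $d=x+x'$. If $d\notin K(E)$ and one of the halves defined by $d$ has $|\tilde\Psi|\le3v/B$, discard one such half and replace $E$ by the other.*
3. *Repeat Step 2 until $\lceil\beta^{-1}\ln(4n+4)\rceil$ consecutive draws cause no change. Output $E$.*

There are at most $n$ changes, since each increases $\dim K(E)$.

**Algorithm Find-parity:** *Start with $E=G$ and perform $R$ rounds of the following.*

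1. *Replace $E$ by* Sweep($E$).
2. *Output a uniformly random $\xi\in E$ as a candidate.*
3. *Draw $x_1,\dots,x_c\sim D$ and uniform bits $z_1,\dots,z_c$. Replace $E$ by $\{\xi\in E:\xi\cdot x_i=z_i\text{ for all }i\}$. Stop if this set is empty.*

Call $d$ *spare* for $E$ if $d\notin K(E)$ and one of its halves has $|\Psi|<|\Psi(E)|/B$. Call $E$ *swept* if $x+x'$ is spare with probability at most $\beta$ for independent $x,x'\sim D$.

A tuple of points is *lucky* for $E$ if, among the cells into which it splits $E$, there are distinct cells $E_1,E_2,\dots$ with
$$\Big|\sum_i\Psi(E_i)\Big|\ge\frac{|\Psi(E)|}B\qquad\text{and}\qquad\sum_iZ(E_i)\le\frac{Z(E)}{8B}.$$
By (3), a lucky tuple remains lucky when points are added to it.

Correctness rests on two theorems.

**Theorem 8** *If $|\Psi(E)|\ge\tau$, then with probability at least $1/2$ the cell $E'=$ Sweep($E$) is swept and has $|\Psi(E')|\ge|\Psi(E)|/2$.*

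**Theorem 9** *Let $E$ be swept, with $|\Psi(E)|\ge\tau$ and $Q(E)\ge s^{-A}/2$. If $\mathbf E_{\xi\in E}\,\mathrm{cor}(\xi)^2<\kappa\beta$, then $c$ independent examples are lucky for $E$ with probability at least $q$.*

**Proof of Theorem 5 from Theorems 8 and 9:** For a lucky $c$-tuple, one of the cells $E_i$ in the definition satisfies both
$$|\Psi(E_i)|\ge4Q(E)Z(E_i)\qquad\text{and}\qquad|\Psi(E_i)|\ge\frac{|\Psi(E)|}{2^{c+1}B}.\tag{4}$$
Indeed, the sum of $|\Psi(E_i)|$ over the cells that violate the first inequality is less than $|\Psi(E)|/(2B)$, and the same holds for the second.

Number the rounds from 0. Say that round $i$ is *on track* if it starts with
$$|\Psi(E)|\ge(2^{c+2}B)^{-i}\qquad\text{and}\qquad Q(E)\ge2^is^{-A}.$$
Round 0 is on track. In any round that is on track, the sweep succeeds with probability at least $1/2$. It then reduces $|\Psi|$ and $Q$ by at most a factor of 2, so $|\Psi(E)|\ge\tau$ and $Q(E)\ge s^{-A}/2$.

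If the mean of $\mathrm{cor}^2$ over the swept cell is at least $\kappa\beta$, the candidate has $\mathrm{cor}(\xi)^2\ge\kappa\beta/2$ with probability at least $\kappa\beta/2$. Otherwise, by Theorem 9 and (4), the next cell meets the conditions for round $i+1$ with probability at least $q2^{-c}$. This second case is impossible for $i=R-1$, as it would give a cell with $Q\ge2$.

So with probability at least $(q2^{-c-1})^R=2^{-O(\ell^{28})}$, some candidate has $\mathrm{cor}(\xi)^2\ge\kappa\beta/2$. We repeat the algorithm and estimate the correlation of each candidate. With high probability this finds a parity, possibly negated, with correlation at least $\gamma=\sqrt{\kappa\beta/8}$ under $D$.

Finally, draw a sample of size $N$. Boosting by majority [12] applies this procedure to distributions on the sample, and returns a majority of $O(\gamma^{-2}\log N)$ signed parities that is consistent with the sample. It is described by $O(n\gamma^{-2}\log N)$ bits. By Occam's razor [8], $N=\mathrm{poly}(n,1/\gamma,1/\epsilon,\log(1/\delta))$ suffices. ■

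**Proof of Theorem 8:** Let $\psi$ be the initial value of $|\Psi(E)|$, and suppose that all estimates are accurate. Then $3\psi/4\le v\le5\psi/4$, and each discarded half has $|\Psi|\le4v/B\le5\psi/B$.

Put $\eta=\tau/(4s)$. Call a change *costly* if the discarded half is met by a term $j$ whose mass $\mu_j$ in the current cell exceeds $\eta$. Such a term loses half or all of that mass. So there are at most $s(\log(1/\eta)+1)\le B/20$ costly changes, and together they alter $\Psi$ by at most $\psi/4$.

Over all other changes, each term loses mass at most $\eta$ in total. These changes alter $\Psi$ by at most $s\eta\le\psi/4$. Hence every cell visited has $\psi/2\le|\Psi|\le3\psi/2\le2v$.

It follows that a spare vector has a half with $|\tilde\Psi|\le3v/B$, so drawing a spare vector always causes a change. At an unswept cell, the probability that $\lceil\beta^{-1}\ln(4n+4)\rceil$ draws contain no spare vector is at most $1/(4n+4)$. At most $n+1$ cells are visited. Including the chance of a bad estimate, the failure probability is at most $1/2$. ■

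### 4.3 Producing a lucky tuple

It remains to prove Theorem 9. Fix a cell $E$ satisfying all its hypotheses, and let $K=K(E)$.

For a term $j$, a *piece* is the intersection of a coset of $U_j$ with a coset of $K$. A piece is *light* if its probability under $D$ is less than $\beta$. Term $j$ is *settled* if, in every coset of $U_j$, the light pieces have total probability at most $\kappa$. Settled terms contribute little.

**Lemma 10** *If $j$ is settled, then $\sum_{\xi\in E}\mu_j(\xi)\,|\mathrm{cor}(\xi)|\le2\sqrt\kappa$.*

**Proof:** Choose $\xi_1\in E\cap U_j^\perp$, and put $w(X)=\sum_{x\in X}D(x)f(x)\chi_{\xi_1}(x)$. For any linear subspace $L$, orthogonality gives
$$\mathbf E_{\xi\in\xi_1+L^\perp}\,\mathrm{cor}(\xi)^2=\sum_{C\in G/L}w(C)^2.\tag{5}$$
We have $E=\xi_1+K^\perp$ and $E\cap U_j^\perp=\xi_1+(K+U_j)^\perp$. Also $\mu_j(E)=2^{-r}$, where $2^r$ is the index of $U_j$ in $K+U_j$.

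For a coset $X$ of $U_j$, let $\sigma(X)\le\kappa$ be the total probability of its light pieces. Then $\sum_X\sigma(X)^2\le\kappa$. At most $1/\beta$ cosets of $K$ contain a piece that is not light, and every point outside these cosets lies in a light piece. So for each coset $C'$ of $K+U_j$, Cauchy–Schwarz gives
$$w(C')^2\le\frac2\beta\sum_{C\subseteq C'}w(C)^2+2\cdot2^r\sum_{X\subseteq C'}\sigma(X)^2,$$
where $C$ ranges over cosets of $K$. Sum over $C'$, multiply by $2^{-r}$, and apply (5) to both $K+U_j$ and $K$. We obtain
$$\sum_{\xi\in E}\mu_j(\xi)\,\mathrm{cor}(\xi)^2\le\frac2\beta\cdot\kappa\beta+2\kappa=4\kappa.$$
One more application of Cauchy–Schwarz proves the lemma. ■

For each unsettled term $i$, fix a set $S_i$ with $D(S_i)>\kappa$ that consists of the light pieces in one coset of $U_i$. The sum of any two points of $S_i$ lies in $U_i$. From such sums we build a list on which the outcome is constant for term $i$ and widely spread for many other terms.

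When $\xi$ is drawn from $\mu_j$ conditioned on $E$, its outcome on a list of vectors is uniform over an affine subspace. Call the dimension of that subspace the *rank* of $j$ on the list. A vector is *fresh* for a list if appending it increases the ranks of terms of total weight at least $1/2$.

A *partial block* for $i$ is a sequence of at most $t$ pairs of points of $S_i$, in which the sum of each pair is fresh for the list of earlier sums. It is a *block* if it has $t$ pairs. It is *stuck* if it has fewer, and a pair drawn from $D\times D$ extends it with probability less than $\kappa^2/4$. Ranks and outcomes on a partial block refer to its list of sums.

**Lemma 11** *The points of a stuck partial block, together with three independent examples, are lucky with probability at least $\kappa\beta/2$.*

**Proof:** Given that both points of a pair lie in $S_i$, their sum is fresh with probability less than $1/4$. So with probability at least $\kappa/2$, the first new example $x_0$ lies in $S_i$ and the set
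$$S'=\{x\in S_i:x+x_0\text{ is not fresh}\}$$
has probability at least $\kappa/2$. Fix such an $x_0$.

Suppose the partial block has $u<t$ pairs. For $x\in S'$, $z\in\mathbb F_2^u$ and $e\in\mathbb F_2$, let $Y_x(z,e)$ be the set of $\xi\in E$ that have outcome $z$ on the partial block and satisfy $\xi\cdot(x+x_0)=e$. Let $h_x(z,e)$ be the total weight of the terms that meet $Y_x(z,e)$. A term whose rank is not increased by $x+x_0$ meets at most one of $Y_x(z,0)$ and $Y_x(z,1)$. Therefore
$$h_x(z,0)+h_x(z,1)\le3/2.\tag{6}$$

Each $h_x$ is a convex combination of indicators of affine subspaces of $\mathbb F_2^{u+1}$. By Hoeffding's inequality and a union bound over at most $2^t$ points, it is everywhere within $1/16$ of an average of $200t$ such indicators. There are at most $2^{t(t+1)}$ affine subspaces, so there are at most $2^{400t^3}$ such averages. Group the points of $S'$ by a chosen approximating average.

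Two independent examples $x,x'$ fall in the same group with probability at least $\kappa^2/(4\cdot2^{400t^3})=3\beta$. Among these pairs, those with $x+x'\in K$ lie in a common light piece, so they have total probability at most $\beta$. Those with $x+x'$ spare have probability at most $\beta$, because $E$ is swept. It suffices to show that every remaining pair gives a lucky tuple.

For such a pair, the half $Y=\{\xi\in E:\xi\cdot(x+x')=1\}$ has $|\Psi(Y)|\ge|\Psi(E)|/B$. By (6), for each $z$ there is a bit $e(z)$ with $h_x(z,e(z))\le3/4$. Since $x$ and $x'$ are in the same group, $h_{x'}(z,e(z))\le7/8$.

On $Y$, the bits $\xi\cdot(x+x_0)$ and $\xi\cdot(x'+x_0)$ differ, so one of them equals $e(z)$, where $z$ is the outcome of $\xi$. Now split $E$ by all the points of the tuple. The set $Y$ is a union of cells, and each of these lies inside some $Y_x(z,e(z))$ or $Y_{x'}(z,e(z))$. Each is therefore met by terms of total weight at most $7/8$. By Lemma 7(b), the tuple is lucky. ■

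If every unsettled term has a block, we can cancel all these terms at once with a polynomial of low degree. The construction adapts the probabilistic polynomial for OR [5, 22].

**Lemma 12** *Choose any block for each unsettled term. Then the points of some nonempty collection of at most $m$ of these blocks form a lucky tuple.*

**Proof:** Let $I$ be the set of unsettled terms, and let $\rho_j(a)$ be the rank of term $j$ on the block of $a\in I$. For $0\le h<\ell$, split $E$ by the sums in the block of $a$. Let $Y_{a,h}$ be the union of those cells that are met by some term $j$ with $\rho_j(a)\le hJ$. There are at most $s2^{hJ}$ such cells. Hence
$$\mu_j(Y_{a,h}\mid E)=1\ \text{ if }\rho_j(a)\le hJ,\qquad\mu_j(Y_{a,h}\mid E)\le s2^{hJ-\rho_j(a)}\ \text{ always}.\tag{7}$$

Freshness gives $\sum_j\pi_j\rho_j(a)\ge t/2$. Ranks are at most $t$, so terms of total weight at least $1/4$ have $\rho_j(a)\ge t/4=2\ell J$. For these terms, (7) gives $\mu_j(Y_{a,h}\mid E)\le2^{-A}$. By Lemma 7(a),
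$$Z(Y_{a,h})\le Z(E)/(8B).\tag{8}$$

Say that a pair $(h,T)$, with $T\subseteq I$, *serves* $j\in I$ if one $a\in T$ has $\rho_j(a)\le hJ$ and every other $a\in T$ has $\rho_j(a)>(h+1)J$. We claim that some family of at most $m$ pairs serves all of $I$.

Fix $j\in I$ and let $n_h=|\{a\in I:\rho_j(a)\le hJ\}|$. The sums in the block of $j$ lie in $U_j$, so $\rho_j(j)=0$. Thus $1\le n_0\le\dots\le n_\ell\le2^\ell$, and some $h<\ell$ has $n_{h+1}\le2n_h$. Choose $u\in\{1,\dots,\ell+1\}$ with $1/4<2^{-u}n_{h+1}\le1/2$. If $T$ contains each element of $I$ independently with probability $2^{-u}$, then $(h,T)$ serves $j$ with probability at least
$$n_h2^{-u}\,(1-2^{-u}n_{h+1})\ge1/16.$$
Take $16(\ell+1)$ independent sets for each choice of $(h,u)$. This gives at most $m$ pairs, and each $j$ is left unserved with probability less than $1/s$. The claim follows.

Fix such a family, and define on $E$
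$$p=\prod_{(h,T)}\Big(1-\sum_{a\in T}1_{Y_{a,h}}\Big).$$
Expanding the product gives $p=1+\sum\pm1_Y$, where each $Y$ is an intersection of between 1 and $m$ of the sets $Y_{a,h}$. There are at most $(s+1)^m\le B/2$ summands in all, so $|p|\le B/2$.

For $j\in I$, the factor that serves $j$ vanishes except with probability at most $s^22^{-J}$ under $\mu_j(\cdot\mid E)$, by (7). For settled terms we use Lemma 10. Since $\sum_j\mu_j(E)\le Z(E)\le2s^A|\Psi(E)|$, inequality (1) gives
$$\Big|\sum_{\xi\in E}\hat f(\xi)\,\mathrm{cor}(\xi)\,p(\xi)\Big|\le\frac B2\Big(s^22^{-J}\cdot2s^A|\Psi(E)|+2s\sqrt\kappa\Big)=Bs^{2-A}|\Psi(E)|+\frac\tau8\le\frac{|\Psi(E)|}2.$$

The sum on the left equals $\Psi(E)+\sum\pm\Psi(Y)$. So some $Y$ in the expansion has $|\Psi(Y)|\ge|\Psi(E)|/B$. This $Y$ is a union of cells of the split of $E$ by the points of at most $m$ blocks. It lies inside some $Y_{a,h}$, so by (3) and (8) the values of $Z$ on those cells sum to at most $Z(E)/(8B)$. ■

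**Proof of Theorem 9:** Suppose that $c$ independent examples are lucky with probability less than $q$. The same is then true of any smaller number of examples.

Fix an unsettled term $i$. By Lemma 11, for each $u<t$, the probability that $u$ random pairs form a stuck partial block for $i$ is at most $2q/(\kappa\beta)\le\nu^t/2$. Let $p_u$ be the probability that they form a partial block for $i$. Then $p_0=1$ and
$$p_{u+1}\ge(p_u-\nu^t/2)\cdot2\nu.$$
By induction $p_u\ge\nu^u$. In particular, $t$ random pairs form a block for $i$ with probability at least $\nu^t$.

Now choose a block for each unsettled term independently, from $D^{2t}$ conditioned on being a block for that term. By Lemma 12, some collection of at most $m$ of the blocks is always lucky. There are at most $(s+1)^m\le B$ index sets for such a collection, so one fixed index set is lucky with probability at least $1/B$. Removing the conditioning on its blocks, we find that some number of independent examples, at most $2tm=c$, is lucky with probability at least $\nu^{tm}/B\ge q$. This is a contradiction. ■

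## 5 Unions of More Than log n Subspaces

We assume the hardness of learning parity with noise (LPN) in the following form. Let $w=\lceil\log^2N\rceil$, and let $\theta\in\mathbb F_2^N$ be uniform and secret. The *noisy oracle* returns pairs $(a,a\cdot\theta+e)$, where $a$ is uniform and $e=1$ with probability $1/w$. The assumption is that no probabilistic polynomial-time algorithm distinguishes this oracle from one returning uniform pairs, except with negligible advantage. It implies that one-way functions exist, and hence that there are stateless signatures unforgeable under chosen-message attack [13].

**Theorem 13** *Under this assumption, if $k(n)=\omega(\log n)$, then $k(n)$-term DNFs of parities are not PAC learnable with membership queries in time $\mathrm{poly}(n)$.*

As in [3], we attach signatures to the examples. To check a signature with few terms we use the tensor test of [4], with its random choices hidden in the target.

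**Proof:** Suppose there is such a learner, and run it with $\epsilon=\delta=1/10$. Let $r=\lceil C\log N\rceil$ for a large constant $C$.

A *message* $y$ consists of $r$ groups of $w$ pairs $(a,b)$. Let $g(y)=1$ if in some group every pair satisfies $b=a\cdot\theta$. This is a union of $r$ terms. A message from the noisy oracle has $g=1$ except with probability $(3/4)^r$. A uniform message has $g=0$ except with probability $r2^{-w}$.

Fix a signature key. Encode a signed message as the matrix $uu^{\mathsf T}$, where $u$ lists the values of all wires of the verification circuit, inputs included. The number $n\ge N$ of matrix entries is polynomial in $N$, with exponent independent of $C$.

For an arbitrary matrix $X$, let $u$ be its diagonal and let $y(X)$ be the message part of $u$. Call $X$ *proper* if $X=uu^{\mathsf T}$ and $u$ is an accepting computation. Given the first condition, the second is a system of affine equations in the entries of $X$.

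A *test* consists of a random sum of these equations and two random vectors $p,p'$. It rejects $X$ if the summed equation fails or if $p^{\mathsf T}Xp'\ne(p\cdot u)(p'\cdot u)$. The rejected set is a union of at most five terms: one for the equation and one for each value of $(p\cdot u,p'\cdot u)$. A proper matrix is never rejected. Any fixed improper matrix is rejected with probability at least $1/4$.

Choose $r$ independent tests. Let $F(X)=1$ if $g(y(X))=1$ or some test rejects $X$. Then $F$ has at most $6r\le k(n)$ terms for large $N$.

We now build a distinguisher, which generates its own signature keys. To make an example, it picks a random label. It takes a message from its oracle if the label is 1 and a uniform message otherwise, and then signs and encodes it. A proper query whose message has already been used receives that message's label. Every other query receives the answer 1. The learner is cut off at its time bound. The distinguisher accepts if the resulting hypothesis, or the constant 0 if there is none, predicts the label of one new example.

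If the oracle is uniform, the new label is independent of the new example and of the hypothesis. The acceptance probability is then $1/2$.

If the oracle is noisy, the simulation agrees with a true run on $F$ unless one of three things happens:

- Some example has a label different from $g$.
- Some improper query passes all $r$ tests. The simulation is independent of the tests, so this has probability at most $(3/4)^r$ per query.
- Some proper query contains a new message, which is a forgery.

For large enough $C$, these events have total probability $o(1)$. The distinguisher then accepts with probability at least $0.81-o(1)$, contradicting the assumption. ■

## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory A*, 43, 1986.

[2] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

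[3] D. Angluin and M. Kharitonov. When won't membership queries help? In *Proceedings of STOC*, 1991.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

[5] R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. In *Proceedings of Structure in Complexity Theory*, 1991.

[6] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

[7] A. Blum and S. Rudich. Fast learning of k-term DNF formulas with queries. Manuscript, 1991. Published in *Journal of Computer and System Sciences*, 51, 1995.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[9] N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123, 1995.

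[10] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82, 1989.

[11] V. Feldman. On the power of membership queries in agnostic learning. *Journal of Machine Learning Research*, 10, 2009.

[12] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

[13] O. Goldreich. *Foundations of Cryptography, Volume II*, Chapter 6. Cambridge University Press, 2004.

[14] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, 1989.

[15] B. Green and T. Sanders. Boolean functions with small spectral norm. *Geometric and Functional Analysis*, 18, 2008.

[16] J. C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55, 1997.

[17] A. R. Klivans and A. Shpilka. Learning restricted models of arithmetic circuits. *Theory of Computing*, 2, 2006.

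[18] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22, 1993.

[19] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 1942.

[20] T. Sanders. Boolean functions with small spectral norm, revisited. arXiv:1804.04050, 2018.

[21] B. Szegedy. Coverings of abelian groups and vector spaces. *Journal of Combinatorial Theory A*, 114, 2007.

[22] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113, 1993.
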